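# Online Contract Design With Many Unknown Technologies

Claude

*Autonomous unpublished manuscript*

## Abstract

In *hidden-action principal-agent problems*, a principal pays an agent according to the outcome of an action that cannot be observed. Bollini, Castiglioni, and Marchesi recently showed that such payments can be learned with regret polynomial in the instance size if the principal knows $K$ candidate actions and faces *one* agent, whose technology is an unknown subset of them. The motivating applications, however, involve many anonymous agents with different capabilities. We let the technology change arbitrarily across $T$ rounds, with the principal observing only outcomes. For candidate actions in general position, we obtain regret $K^{\mathcal O(L+1)}T^{2/3}\log T$, where $L$ is the Littlestone dimension of the unknown family of technologies that appear. With $m$ technologies we have $L\le\log_2 m$, so the bound is quasi-polynomial in the instance size. It is also independent of the number of outcomes. Three lower bounds complete the picture: the exponent of $K$ must grow linearly in $L$, the exponent $2/3$ cannot be lowered without a factor exponential in $K$, and general position cannot be dropped.

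## 1. Introduction

In a *hidden-action principal-agent problem*, an agent pays a cost $c_a$ to take an action $a$, which produces a random outcome $\omega\sim F_a$ worth $r_\omega$ to a principal. The principal sees the outcome but not the action. They therefore announce a *contract* $p$, which promises a payment $p_\omega$ for each outcome, and the agent picks the available action that serves them best. The set of available actions is the agent's *technology*.

The online version of the problem originated in crowdsourcing (Ho et al., 2014), where a requester offers contracts to a stream of unknown workers. Without further structure, learning is very slow. With $d$ outcomes, the minimax regret over $T$ rounds is of order $T^{d/(d+1)}$ (Ai et al., 2026, sharpening Zhu et al., 2023). For a single agent with $n$ actions, Bacchiocchi et al. (2024) obtain regret of order $d^nT^{4/5}$.

Bollini et al. (2026a) identified a form of prior knowledge that removes these exponential dependencies. Their principal knows a set $A$ of $K$ candidate actions containing the agent's technology, and incurs regret $\widetilde{\mathcal O}(K^{7/5}d^{4/5}T^{4/5})$. Their method requires the same technology in every round, because it repeats a contract and matches the observed frequencies to a candidate action. A platform may well know all the ways of doing a task, but its workers differ in which ones they can use. The observed frequencies are then a mixture, and the principal knows neither its components nor their weights.

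This raises the following question:

*"Is knowledge of the candidate actions enough to avoid exponential regret when the agents have different, unknown technologies?"*

### 1.1. Original Contributions

We show that it is, and we determine the price of heterogeneity. Consider any sequence of technologies $S^1,\dots,S^T\subseteq A$, and let $L$ be the Littlestone dimension of the family that they form. Our main result (Theorem 6.1) is an algorithm with regret

$$R_T\le K^{\mathcal O(L+1)}\,T^{2/3}\log T .$$

The algorithm does not know the technologies, their number, or $L$. It needs a general-position assumption, which holds for almost every cost vector. Three special cases are worth noting.

- With $m\geq2$ distinct technologies, the leading factor is $K^{\mathcal O(\log m)}$.
- With any number of technologies of at most $n$ actions each, it is $K^{\mathcal O(n)}$.
- With one technology, it is polynomial in $K$, and the $T^{4/5}$ of Bollini et al. (2026a) improves to $T^{2/3}$.

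When technologies are drawn i.i.d., the algorithm finds an $\epsilon$-optimal contract in $K^{\mathcal O(L+1)}\widetilde{\mathcal O}(\epsilon^{-2})$ rounds (Corollary 6.2).

We also prove three lower bounds, all for i.i.d. agents. First, a factor $K^{\Omega(\log m)}$ is necessary (Theorem 7.1). Thus, regret $\mathrm{poly}(K,m,d)\,T^{1-\Omega(1)}$ is impossible, and the worst-case sample complexity is $K^{\Theta(\log m)}\epsilon^{-2}$ up to logarithms. Second, lowering the exponent $2/3$ by a constant costs a factor $2^{\Omega(K)}$, even when $m\le K$ (Theorem 7.2). Bollini et al. (2026a) asked whether such a trade-off exists for one technology, and we establish it for many. Third, without general position the leading factor can be $2^{\Omega(\sqrt K)}$ with polynomially many technologies (Theorem 7.3).

Our results concern the number of rounds. Unlike the algorithm of Bollini et al. (2026a), ours is not computationally efficient, and our general-position assumption adds one condition to theirs.

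### 1.2. Related Works

Beyond the works above, positive results for learning contracts rely on other kinds of structure. Chen et al. (2024) assume stochastic dominance and diminishing returns. Bernasconi et al. (2025) and Poiani et al. (2026) study agents who differ by a single cost parameter. Dütting et al. (2025) assume that agents' types are observed. Even with known types, computing an optimal contract is NP-hard (Guruganesh et al., 2021; Castiglioni et al., 2022).

In Stackelberg games, Balcan et al. (2015) handle adversarial sequences of *known* types by estimating all payoffs from a small basis of queries. Our estimators follow the same principle, but we must find the basis without knowing the types. Bollini et al. (2026b) study Stackelberg games with unknown types, and show that action feedback is in general insufficient there.

We borrow several ideas. Querying both sides of an indifference hyperplane comes from Bollini et al. (2026a). Moving a contract toward the reward vector is used by Dütting et al. (2021) and Zhu et al. (2023). Our proxy technologies are the predictions of the standard optimal algorithm of Littlestone (1988). Describing a sparse population through logarithmically many coordinates at a time is the theme of Wigderson & Yehudayoff (2016). The difficulty here is that the geometry of contracts limits which coordinates can be inspected together. We overcome it with a signed decomposition of polytopes, in the spirit of Lawrence (1991), and a recursion over faces, in the spirit of Kalai (1992). Theorem 7.1 hides a parity, as in statistical query lower bounds (Blum et al., 1994).

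## 2. Preliminaries

### 2.1. Hidden-Action Principal-Agent Problems

There are $d$ outcomes with rewards $r\in[0,1]^d$, and a set $A$ of $K\ge2$ *candidate actions*. Action $a$ has cost $c_a\in[0,1]$ and outcome distribution $F_a$. Contracts belong to $\mathcal P:=[0,1]^d$, and we let $\mathcal P^\circ:=(0,1)^d$. The utilities of the agent and the principal are

$$u^A(p,a):=\langle p,F_a\rangle-c_a,\qquad u^P(p,a):=\langle r-p,F_a\rangle .$$

A *technology* is a set $S\subseteq A$ containing a zero-cost action. Its *best response* $a(p|S)$ maximizes $u^A(p,\cdot)$ over $S$. Ties are resolved in favor of the principal, and then by a fixed order on $A$ that is part of the instance. We write $F(p|S):=F_{a(p|S)}$ and $u^P(p|S):=\langle r-p,F(p|S)\rangle$.

### 2.2. Learning With Many Unknown Technologies

The principal knows $r$, the horizon $T\ge2$, and every pair $(F_a,c_a)$. An unknown sequence of technologies $S^1,\dots,S^T$ is fixed in advance. In round $t$, the principal offers $p^t\in\mathcal P$ and observes only an outcome $\omega^t\sim F(p^t|S^t)$. The *regret* is

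$$R_T:=\sup_{p\in\mathcal P}\ \mathbb E\sum_{t=1}^T\big(u^P(p|S^t)-u^P(p^t|S^t)\big).$$

We also consider technologies drawn i.i.d. from an unknown *population* $\mu$, and write $F(p|\mu)$ and $u^P(p|\mu)$ for the corresponding averages.

The *Littlestone dimension* of a family $\mathcal S\subseteq2^A$ is defined recursively. The empty family has dimension $-1$, and every other family has dimension at least $0$. For $k\ge0$, we have $\mathrm{Ldim}(\mathcal S)\ge k+1$ if and only if some $e\in A$ makes both $\{S\in\mathcal S:e\in S\}$ and $\{S\in\mathcal S:e\notin S\}$ have dimension at least $k$. The dimension is monotone under inclusion. For nonempty $\mathcal S$, it is at most $\log_2|\mathcal S|$ and at most $\max_{S\in\mathcal S}|S|$.

We let $m$ and $L$ be the size and the Littlestone dimension of $\{S^1,\dots,S^T\}$, or of the support of $\mu$ in the i.i.d. case.

### 2.3. Indifference Hyperplanes

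For $a\ne b$, let $H_{a,b}:=\{p\in\mathbb R^d:u^A(p,a)=u^A(p,b)\}$. Sections 3–6 rely on the following assumption.

**Assumption 2.1** (General position).

(i) The distributions $F_a$ are distinct, and distinct pairs $\{a,b\}$ have distinct hyperplanes $H_{a,b}$.

(ii) Actions that give the agent equal utility under some $p\in\mathcal P$ have affinely independent distributions.

Distinctness of the hyperplanes is also assumed by Bollini et al. (2026a). Fix any distinct distributions, and fix one action to have cost zero. Each of the finitely many ways in which the assumption can fail forces a nontrivial linear equation on the other costs. Hence, the assumption holds for Lebesgue-almost every cost vector.

## 3. Toward a No-Regret Algorithm

### 3.1. A Naïve Approach

One can regard all subsets of $A$ as known types. The principal's utility is then linear in the indicator vector of the current type, which gives an adversarial linear bandit in dimension at most $2^K$. With the discretization of Lemma 5.1, the algorithm of Bubeck et al. (2012) has regret $2^{\mathcal O(K)}\sqrt{T\log T}$. This bound is exponential even when only two technologies appear.

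One might instead try to identify the technologies. This is impossible in general. Suppose that two optional actions are never attractive under the same contract. Then outcomes cannot reveal whether they belong to the same agents or to different ones.

### 3.2. Our Approach

We learn only short statements of the form "some agent has these few actions and lacks those few", which we call *patterns*. The algorithm keeps a *guess*, namely a family of least Littlestone dimension that explains the patterns found so far. The guess need not resemble the true family.

From the guess we derive a small set of measurements, of two kinds.

- *Anchors* determine a surrogate for the utility of every contract.
- *Alarms* can be triggered only by an agent who exhibits a short pattern that the guess does not explain.

The key fact is that the surrogate underestimates *no* contract for an agent who triggers no alarm. We can therefore maximize the surrogate while monitoring the alarms and the surrogate's error at the contracts we select. Either the regret is small, or we discover a new pattern. There are only $K^{\mathcal O(L+1)}$ short patterns to discover.

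## 4. Learning Best-Response Boundaries

This section studies whether an agent switches action when the contract crosses $H_{a,b}$ at a given point. There can be exponentially many different questions of this form, and we reduce them to few measurements. Proofs are in Appendix B.

### 4.1. Querying Patterns

A *pattern* is a pair $C=(C^+,C^-)$ of disjoint subsets of $A$ with $|C^+|\ge2$. Its *size* is $|C^+|+|C^-|$. A set $S\subseteq A$ *satisfies* $C$ if $C^+\subseteq S$ and $C^-\cap S=\varnothing$.

Fix any $a\in C^+$, and let $g_e(p):=u^A(p,e)-u^A(p,a)$. Define

$$D_C:=\{p\in\mathcal P^\circ:\ g_e(p)=0\ \ \forall e\in C^+,\quad g_e(p)\ge0\ \ \forall e\in C^-\}.$$

If $S$ satisfies $C$, let $P_C(S):=\{p\in D_C:g_e(p)\le0\ \ \forall e\in S\}$. Otherwise, let $P_C(S):=\varnothing$. These convex sets do not depend on the choice of $a$.

**Definition 4.1.** A *test* is a pair $(C,p)$ with $p\in D_C$. A set $S$ *passes* it if $p\in P_C(S)$. We denote the indicator of this event by $\chi_{C,p}(S)$.

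Equivalently, with $X(C,p):=C^-\cup\{e:g_e(p)>0\}$,

$$\chi_{C,p}(S)=\mathbb 1\big[C^+\subseteq S\ \text{ and }\ S\cap X(C,p)=\varnothing\big].\tag{1}$$

Tests with short patterns can be measured from outcomes, by inclusion-exclusion over contracts close to $p$.

**Lemma 4.2.** *Let $(C,p)$ be a test, and let $a\ne b$ belong to $C^+$. There are $2^{|C^+|-1}$ contracts $y_i$ and vectors $f_i\in[-1,1]^d$ such that, for every technology $S$,*

$$\|F_a-F_b\|_1\,\chi_{C,p}(S)=\sum_i\langle f_i,F(y_i|S)\rangle .$$

The signal is weak when $F_a$ and $F_b$ are close. In that case a switch between $a$ and $b$ also matters little, so we never need to cluster similar actions.

### 4.2. Expanding a Test

A *guess* is a nonempty family $\mathcal G\subseteq2^A$. Fix one, and let $\ell:=\mathrm{Ldim}(\mathcal G)$ and $N:=K^{\ell+1}$. Let $\mathcal G_C$ consist of the members of $\mathcal G$ that satisfy $C$. We call $C$ *live* if $\mathcal G_C\ne\varnothing$, and *dead* otherwise.

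Let $C$ be live and $e\notin C^+\cup C^-$. Consider the two extensions $(C^+\cup\{e\},C^-)$ and $(C^+,C^-\cup\{e\})$. By the definition of Littlestone dimension, at least one of them selects a subfamily of dimension smaller than $\mathrm{Ldim}(\mathcal G_C)$. Fix such an extension and call it $C[e]$. The *proxy* of $C$ is the set

$$M_C:=C^+\cup\big\{e:\ C[e]=(C^+,C^-\cup\{e\})\big\}.$$

The proxy satisfies $C$. Moreover, if $S$ satisfies $C$ and $e$ is in the symmetric difference $S\triangle M_C$, then $S$ satisfies $C[e]$.

For each pair $\{a,b\}$, we build a tree $\mathcal T_{a,b}$ with root $(\{a,b\},\varnothing)$. A live node $C$ has the children $C[e]$, and a dead node is a leaf. The dimension drops along every edge. Thus, the tree has depth at most $\ell+1$ and at most $N$ nodes, and its patterns have size at most $\ell+3$.

For each live node with $P_C(M_C)\ne\varnothing$, fix a point $z_C\in P_C(M_C)$ and call $(C,z_C)$ an *anchor*. A *dead test* is any test whose pattern is a dead node. We write $\chi^{a,b}_p$ for the test of the root at $p$.

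**Lemma 4.3.** *For every $p\in H_{a,b}\cap\mathcal P^\circ$, there is an identity of functions on $2^A$,*

$$\chi^{a,b}_p=\widehat\chi^{a,b}_p+\mathrm{err}^{a,b}_p .$$

*Here, $\widehat\chi^{a,b}_p$ is a sum of at most $N$ anchors of $\mathcal T_{a,b}$, and $\mathrm{err}^{a,b}_p$ is a sum of at most $N$ dead tests of $\mathcal T_{a,b}$, all with coefficients $\pm1$.*

### 4.3. Testing a Guess

The dead tests in Lemma 4.3 vary with $p$, so there are too many to monitor. The next lemma, the core of our analysis, shows that a short fixed list is enough.

**Lemma 4.4.** *For each tree $\mathcal T_{a,b}$, there is a list of at most $N^5$ dead tests, called alarms, with the following property. If $S\subseteq A$ passes some anchor and some dead test of the tree, then $S$ passes some alarm.*

Intuitively, we start from an anchor passed by $S$ and descend toward the dead test, staying where $a$ and $b$ are both optimal in $S$. We navigate as if $S$ were the proxy. Whenever this fails, we continue in a child node. The proof shows that, unless an alarm is met, the descent in each node ends at one of at most $N$ points that do not depend on $S$.

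## 5. Finding an Optimistic Surrogate

We now turn tests into utilities. Proofs are in Appendix C. We first restrict attention to finitely many contracts.

**Lemma 5.1.** *There are $\tilde r\in\mathcal P^\circ$ with $\|\tilde r-r\|_\infty\le1/T$ and $\Pi\subset\mathcal P^\circ$ with $|\Pi|\le(3KT)^K$ such that:*

*(i) for every $p\in\Pi$, the endpoints of the segment $[p,\tilde r]$ lie on no indifference hyperplane, and none of its points lies on two;*

*(ii) for every $p\in\mathcal P$, some $p'\in\Pi$ satisfies $u^P(p'|S)\ge u^P(p|S)-2/T$ for all technologies $S$.*

For $p\in\Pi$, let $v(p,S):=\langle\tilde r-p,F(p|S)\rangle$, which is within $1/T$ of $u^P(p|S)$. Move from $p$ to $\tilde r$, and suppose that $a$ overtakes $b$ at a point $p_{a,b}\in H_{a,b}$. Then

$$0<\lambda_{a,b}(p):=\langle\tilde r-p,F_a-F_b\rangle\le\|F_a-F_b\|_1 .$$

At this point the best response changes, from $b$ to $a$, exactly when $S$ passes the root test. Summing over the hyperplanes crossed,

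$$v(p,S)=\langle\tilde r-p,F(\tilde r|S)\rangle-\sum_{\{a,b\}}\lambda_{a,b}(p)\,\chi^{a,b}_{p_{a,b}}(S).\tag{2}$$

The *surrogate* $\widehat v(p,S)$ is obtained by replacing each $\chi$ in Equation (2) with $\widehat\chi$. Every switch enters Equation (2) with a negative sign. Hence, overlooking an agent who passes no anchor can only make the surrogate optimistic.

For $p\in\Pi$, list the alarms of all trees, together with the dead tests that occur in the terms $\mathrm{err}^{a,b}_{p_{a,b}}$. Weight each test from $\mathcal T_{a,b}$ by $\|F_a-F_b\|_1$. Let $W_C(p,S)$ be the total weight of the listed tests that have pattern $C$ and are passed by $S$. At most $N^3$ dead patterns $C$ occur in the trees, and $W_C(p,S)=0$ unless $S$ satisfies $C$.

**Lemma 5.2.** *For all $p,p'\in\Pi$ and every technology $S$,*

$$v(p',S)-v(p,S)\le\widehat v(p',S)-\widehat v(p,S)+N\sum_CW_C(p,S).$$

The last term does not depend on the comparator $p'$. Furthermore, the whole right-hand side can be estimated from few contracts.

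**Lemma 5.3.** *For every $p\in\Pi$, there is a set $\mathcal Q(p)$ of at most $N^9$ contracts with the following property. Each function $\widehat v(p',\cdot)$, for $p'\in\Pi$, and each function $W_C(p,\cdot)$ is a sum of at most $N^9$ terms $\langle f_i,F(y_i|\cdot)\rangle$ with $f_i\in[-1,1]^d$ and $y_i\in\mathcal Q(p)$.*

## 6. Putting Everything Together

The algorithm works in epochs, each with a fixed guess. Within an epoch, it runs exponential weights (Freund & Schapire, 1997) on the surrogate and explores with probability $\gamma$. It also keeps a counter for each dead pattern. When a counter exceeds what noise can explain, the pattern is recorded and a new epoch begins. Appendix A gives the pseudocode and the proofs.

**Theorem 6.1.** *Under Assumption 2.1, there is an algorithm that, without knowing $L$, guarantees for every sequence of technologies*

$$R_T\le K^{\mathcal O(L+1)}\,T^{2/3}\log T,$$

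*where the hidden constant is absolute.*

**Corollary 6.2.** *Under Assumption 2.1, if technologies are drawn i.i.d., then $K^{\mathcal O(L+1)}\epsilon^{-2}\log^2(2/\epsilon)$ rounds suffice to output a contract with expected suboptimality at most $\epsilon\in(0,1)$.*

## 7. Lower Bounds

In the following statements, technologies are drawn i.i.d. and $c>0$ is an absolute constant. Proofs are in Appendix D. The first result shows that quasi-polynomial growth is unavoidable.

**Theorem 7.1.** *Let $n\ge2$ and $q\ge\max\{n,4\}$ be integers. For every $T$ and every algorithm, there is an instance satisfying Assumption 2.1, with $K\le q^3$, $d=qn+2$, and $m\le4^n$, on which*

$$R_T/T\ \ge\ c\,4^{-n}q^{-11}\min\big\{1,\sqrt{q^n/T}\big\}.$$

*The same bound holds for the expected suboptimality of a contract output after $T$ rounds.*

Here $L\le\log_2m\le2n$. Taking $T=q^n$ and $n$ large, any regret bound proportional to $T^{1-\alpha}$, for a constant $\alpha>0$, needs a leading factor $K^{\Omega(n)}$. Likewise, a small accuracy $\epsilon$ requires $K^{\Omega(n)}\epsilon^{-2}$ rounds.

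**Theorem 7.2.** *For every $n\ge2$, every $T\le8^n$, and every algorithm, there is an instance satisfying Assumption 2.1, with $K=4n+2$ and $m\le2n+1$, on which $R_T\ge c\,n^{-10}\,T^{2/3}$.*

Taking $T=8^n$, a regret bound proportional to $T^{2/3-\alpha}$ needs a leading factor $2^{\Omega(K)}$. On the same instances, the factor in Theorem 6.1 is only $2^{\mathcal O(\log^2K)}$.

**Theorem 7.3.** *For every $n\ge2$, every $T\le2^n$, and every algorithm, there is an instance violating Assumption 2.1, with $K=\mathcal O(n^2)$ and $m=\mathcal O(n^3)$, on which $R_T\ge c\,n^{-14}\,T$.*

These instances have $L=\mathcal O(\log n)$, so Theorem 6.1 is false without general position.

## 8. Conclusions

Knowing the candidate actions lets a principal learn from an arbitrary stream of anonymous agents. The cost of heterogeneity is a factor $K^{\Theta(L)}$ in the worst case, which is quasi-polynomial, but not polynomial, in the numbers of actions and technologies.

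Several questions remain. We have not optimized the constant in the exponent of $K$. Theorem 7.2 uses a growing number of technologies, so it does not determine the best exponent of $T$ for a fixed $m$. We also do not know whether part (ii) of Assumption 2.1 can be removed while keeping part (i), or whether our guarantee can be attained in polynomial time for constant $m$.

## References

Ai, R., Simchi-Levi, D., and Zhong, H. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

Bacchiocchi, F., Castiglioni, M., Marchesi, A., and Gatti, N. Learning optimal contracts: How to exploit small action spaces. *ICLR*, 2024.

Balcan, M.-F., Blum, A., Haghtalab, N., and Procaccia, A. D. Commitment without regrets: Online learning in Stackelberg security games. *EC*, 2015.

Bernasconi, M., Castiglioni, M., and Celli, A. Single-dimensional contract design: Efficient algorithms and learning. arXiv:2502.11661, 2025.

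Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

Bollini, M., Castiglioni, M., and Marchesi, A. Online contract design with unknown technology. *ICML*, 2026a.

Bollini, M., Bacchiocchi, F., Coutts, S., Castiglioni, M., and Marchesi, A. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026b.

Bubeck, S., Cesa-Bianchi, N., and Kakade, S. M. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

Castiglioni, M., Marchesi, A., and Gatti, N. Bayesian agency: Linear versus tractable contracts. *Artificial Intelligence*, 2022.

Chen, Y., Chen, Z., Deng, X., and Huang, Z. Are bounded contracts learnable and approximately optimal? *EC*, 2024.

Dütting, P., Roughgarden, T., and Talgam-Cohen, I. The complexity of contracts. *SIAM Journal on Computing*, 2021.

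Dütting, P., Feldman, M., Ponitka, T., and Soumalias, E. The pseudo-dimension of contracts. arXiv:2501.14474, 2025.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

Guruganesh, G., Schneider, J., and Wang, J. R. Contracts under moral hazard and adverse selection. *EC*, 2021.

Ho, C.-J., Slivkins, A., and Vaughan, J. W. Adaptive contract design for crowdsourcing markets: Bandit algorithms for repeated principal-agent problems. *EC*, 2014.

Kalai, G. A subexponential randomized simplex algorithm. *STOC*, 1992.

Lawrence, J. Polytope volume computation. *Mathematics of Computation*, 1991.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

Poiani, R., Bernasconi, M., and Celli, A. Regret minimization in single-dimensional contract-design with binary actions. arXiv:2606.06125, 2026.

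Wigderson, A. and Yehudayoff, A. Population recovery and partial identification. *Machine Learning*, 2016.

Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J., and Jordan, M. I. The sample complexity of online contract design. *EC*, 2023.

## A. Full Algorithm and Proof of Theorem 6.1

---

**Algorithm 1** `MainAlgorithm`

**Require:** $T$ and $\gamma\in[1/T,1]$

1. Set $\mathcal C\leftarrow\varnothing$ and $\Lambda\leftarrow\ln\big(2T^2(|\Pi|+1+3^K)\big)$.
2. *Start an epoch.* Among the guesses that make all patterns in $\mathcal C$ live, choose one of least Littlestone dimension. Build its trees, anchors, and alarms.
3. Set $J\leftarrow N^{18}$, $\eta\leftarrow\sqrt{\gamma/T}/J$, and $B\leftarrow2\Lambda/\eta$. Reset to zero a score $V(p)$ for each $p\in\Pi$ and a counter for each dead pattern in the trees.
4. In round $t$, draw $\bar p^t$ from $\pi^t\propto\exp(\eta V)$.
5. With probability $1-\gamma$, offer $p^t=\bar p^t$. Otherwise *explore*: offer a uniformly random $p^t\in\mathcal Q(\bar p^t)$.
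6. Add the estimate of $\widehat v(p,S^t)$ to each $V(p)$. Add the estimate of $W_C(\bar p^t,S^t)$ to the counter of each $C$.
7. Stop if $t=T$. If some counter exceeds $B$, add its pattern to $\mathcal C$ and go to Line 2. Otherwise, go to Line 4.

---

The estimate of a function $\sum_i\langle f_i,F(y_i|\cdot)\rangle$ from Lemma 5.3 is zero if the algorithm does not explore. Otherwise, it is

$$\frac{|\mathcal Q(\bar p^t)|}{\gamma}\sum_{i:\,y_i=p^t}f_{i,\omega^t}.$$

Given the past and $\bar p^t$, this estimate is unbiased. Its absolute value is at most $J/\gamma$, and its second moment is at most $J^2/\gamma$.

**Lemma A.1.** *For every $p\in\mathcal P$,*

$$\mathbb E\sum_{t=1}^T\big(u^P(p|S^t)-u^P(\bar p^t|S^t)\big)\le K^{\mathcal O(L+1)}\sqrt{T/\gamma}\,\log T .$$

*Proof.* Let $\widetilde v^t(p)$ be the estimate of $\widehat v(p,S^t)$. Let $\mathbb E_t$ denote expectation given the history before round $t$.

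*Concentration.* Condition on a history after which an epoch starts. Consider the following sequences, set to zero once the epoch ends: $\widetilde v^t(p)$ for each $p\in\Pi$, the average $\langle\pi^t,\widetilde v^t\rangle$, and the increments of each counter. There are at most $|\Pi|+1+3^K$ of them. Each such sequence $Z_t$ satisfies $|\eta Z_t|\le1/\sqrt{\gamma T}\le1$ and $\mathbb E_t[\eta^2Z_t^2]\le1/T$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$\mathbb E_t\exp\big(\pm\eta(Z_t-\mathbb E_tZ_t)\big)\le e^{1/T}.$$

By the maximal inequality for nonnegative supermartingales, all partial sums of $Z_t-\mathbb E_tZ_t$ have absolute value at most $(1+\Lambda)/\eta\le B$, except with probability $2e^{-\Lambda}$. Take a union bound over the sequences and the $T$ possible starting rounds. The resulting event $\mathcal E$ has probability at least $1-1/T$. We work on $\mathcal E$ until the last step.

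*Number of epochs.* If the counter of $C$ exceeds $B$, the conditional means of its increments have a positive sum. Hence, some $S^t$ satisfies $C$. The true family is therefore always eligible at Line 2, and $\ell\le L$ in every epoch. A recorded pattern has size at most $L+3$, and it is new because it was dead. Thus, there are at most $(2K+1)^{L+3}$ epochs.

*Regret in one epoch.* Here, sums over $t$ range over the epoch. Each counter ends at a value of at most $B+J/\gamma\le2B$. Consequently,

$$\sum_t\sum_C\langle\pi^t,W_C(\cdot,S^t)\rangle\le3BN^3 .$$

Let $T_{\mathrm E}$ be the number of exploration rounds in the epoch, and fix $p'\in\Pi$. Summing the inequality $\ln\langle\pi^t,e^{\eta\widetilde v^t}\rangle\le\eta\langle\pi^t,\widetilde v^t\rangle+\eta^2\|\widetilde v^t\|_\infty^2$ gives

$$\sum_t\big(\widetilde v^t(p')-\langle\pi^t,\widetilde v^t\rangle\big)\le\frac{\ln|\Pi|}{\eta}+\frac{\eta J^2}{\gamma^2}T_{\mathrm E}\le B+\frac{B\,T_{\mathrm E}}{\gamma T}.$$

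Replacing the estimates by their conditional means costs at most $2B$. By Lemma 5.2, averaged over $\pi^t$,

$$\sum_t\big(v(p',S^t)-\langle\pi^t,v(\cdot,S^t)\rangle\big)\le6N^4B+\frac{B\,T_{\mathrm E}}{\gamma T}.$$

*Conclusion.* Since $\ell\le L$ and $\Lambda=\mathcal O(K\log(KT))$, every epoch has $N\le K^{L+1}$ and $B\le K^{\mathcal O(L+1)}\sqrt{T/\gamma}\log T$. Sum over the epochs and take expectations, noting that the expected total number of exploration rounds is $\gamma T$. The complement of $\mathcal E$ contributes at most $2$. Choosing $p'$ as in Lemma 5.1(ii) and replacing $v$ by $u^P$ contributes at most $4$. $\square$

*Proof of Theorem 6.1.* Offering $p^t$ instead of $\bar p^t$ costs at most $2\gamma T$ in expectation. Apply Lemma A.1 with $\gamma=T^{-1/3}$. $\square$

*Proof of Corollary 6.2.* Set $\gamma=1$, and output $\bar p^t$ for a uniformly random $t$. Apply Lemma A.1 conditionally on the sequence of technologies. Since $\bar p^t$ is independent of $S^t$, the expected suboptimality is at most $K^{\mathcal O(L+1)}\log T/\sqrt T$. $\square$

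## B. Proofs Omitted From Section 4

**Lemma B.1.** *Let $(C,p)$ be a test, let $a\in E\subseteq C^+$, and let $I\subseteq C^+\setminus E$. Let $O$ be the set of $y\in\mathcal P^\circ$ such that $g_e(y)=0$ for $e\in E$, $g_e(y)>0$ for $e\in X(C,p)\cup I$, and $g_e(y)<0$ for all other $e$. Then $O$ is a nonempty, relatively open subset of the affine space $H_E:=\{y:g_e(y)=0\ \forall e\in E\}$.*

*Proof.* Every $e$ with $g_e(p)\ne0$ already has the required sign at $p$. By Assumption 2.1(ii), the gradients $F_e-F_a$ of the remaining functions $g_e$, with $e\ne a$, are linearly independent. Hence, some direction gives each of them its required sign (positive, zero, or negative). A short step from $p$ in this direction lands in $O$. Relative openness is immediate. $\square$

*Proof of Lemma 4.2.* For each $I\subseteq C^+\setminus\{a,b\}$, apply Lemma B.1 with $E=\{a,b\}$. By Assumption 2.1(i), the resulting set contains a point that lies on no indifference hyperplane other than $H_{a,b}$.

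Take contracts $y_I^+$ and $y_I^-$ close to this point, on the sides of $H_{a,b}$ where $a$ and $b$ are preferred, respectively. They induce strict rankings of $A$ that differ only by swapping the adjacent actions $a$ and $b$. The actions ranked above both are those in $X(C,p)\cup I$. Therefore,

$$F(y_I^+|S)-F(y_I^-|S)=(F_a-F_b)\,\mathbb 1\big[a,b\in S,\ S\cap(X(C,p)\cup I)=\varnothing\big].$$

Take the inner product with $(-1)^{|I|}\,\mathrm{sign}(F_a-F_b)$ and sum over $I$. The result follows from Equation (1), because $\sum_I(-1)^{|I|}\mathbb 1[S\cap I=\varnothing]=\mathbb 1[C^+\setminus\{a,b\}\subseteq S]$. $\square$

*Proof of Lemma 4.3.* We prove the following by induction from the leaves. For every node $C$ and $p\in D_C$, the function $\chi_{C,p}$ is a signed sum of anchors and dead tests, with at most one term per node of the subtree of $C$. This is trivial for dead $C$, so let $C$ be live.

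Suppose that $p\notin P_C(M_C)$. Then some $e\in M_C$ has $g_e(p)>0$. This action is outside $C^+\cup C^-$, and $C[e]=(C^+,C^-\cup\{e\})$. By Equation (1), $\chi_{C,p}=\chi_{C[e],p}$, and the induction hypothesis applies.

Now suppose that $p\in P_C(M_C)$, so that $z_C$ exists. Apply Lemma B.1 with $E=C^+$ and $I=\varnothing$ to $(C,z_C)$ and to $(C,p)$, obtaining sets $O_0$ and $O_1$. By Equation (1), all $y_0\in O_0$ and $y_1\in O_1$ satisfy $\chi_{C,y_0}=\chi_{C,z_C}$ and $\chi_{C,y_1}=\chi_{C,p}$.

Fix $y_0\in O_0$. For distinct $e,e'\notin C^+$, consider the set $\{y\in H_{C^+}:g_e(y)=g_{e'}(y)=0\}$. If it meets $\mathcal P$, it has codimension two in $H_{C^+}$ by Assumption 2.1(ii). Together with $y_0$, it then spans a proper affine subspace of $H_{C^+}$. Choose $y_1\in O_1$ outside all these subspaces. At each point of $[y_0,y_1]$, at most one $g_e$ with $e\notin C^+$ then vanishes.

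At both endpoints, and hence on the whole segment, we have $g_e>0$ for $e\in C^-$ and $g_e<0$ for $e\in M_C\setminus C^+$. Thus, $X(C,y)$ changes only at points $y_e$ where a single $g_e$ with $e\notin M_C\cup C^-$ changes sign. For such an action, $C[e]=(C^+\cup\{e\},C^-)$. By Equation (1), the test on the side $g_e<0$ minus the test on the side $g_e>0$ equals $\chi_{C[e],y_e}$. Hence,

$$\chi_{C,p}=\chi_{C,z_C}+\sum_e\pm\,\chi_{C[e],y_e}.$$

Each child occurs at most once, because $g_e$ is affine. The induction hypothesis completes the proof. $\square$

*Proof of Lemma 4.4.* Assume that the tree has an anchor, since otherwise the empty list works. Let $Q\subset\mathcal P^\circ$ be the convex hull of all the points $z_C$ and of one point from each nonempty $P_C(S)$, over all nodes $C$ and all $S\subseteq A$. The set $Q_C(S):=P_C(S)\cap Q$ is compact and convex, and it is nonempty whenever $P_C(S)$ is. Moreover, $Q_{C[e]}(S)\subseteq Q_C(S)$.

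*Step 1: the alarms.* Fix a dead node $C_\star$, called the target. The convex function

$$\psi(p):=\sum_{e\in C_\star^+}|g_e(p)|+\sum_{e\in C_\star^-}\max\{0,-g_e(p)\}$$

vanishes at $p\in Q$ exactly when $p\in D_{C_\star}$. Write $y\prec x$ if $(\psi(y),y)$ is lexicographically smaller than $(\psi(x),x)$. All minima below refer to this total order. Every nonempty compact set has a minimum, and convexity of $\psi$ gives:

$$y\prec x\ \Longrightarrow\ \text{every point of }[y,x]\text{ other than }x\text{ precedes }x.\tag{3}$$

For each node with an anchor, let $o_C:=\min Q_C(M_C)$. Let $Z$ be the set of these points. We define finite sets $Y_C\supseteq Z$ from the root down.

- At the root, $Y_C$ consists of $Z$ and all anchor points.
- The set $Y_{C[e]}$ contains $Y_C$. If $o_C$ exists, then for each $y\in Y_C$ with $g_e(y)\le0<g_e(o_C)$, it also contains the unique zero of $g_e$ on $[y,o_C]$.

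The size at most doubles along each edge, so $|Y_C|\le2^{\ell+2}N$. The alarms for this target are the tests $(C,y)$ with $C$ dead and $y\in Y_C\cap D_C$. Over all targets, there are at most $2^{\ell+2}N^3\le N^5$ alarms.

*Step 2: descent.* Fix the target, and suppose that $S$ passes no alarm. We claim that, for every node $C$,

$$Q_C(S)\cap Y_C\ne\varnothing\ \Longrightarrow\ \min Q_C(S)\in Z.\tag{4}$$

We use induction from the leaves. For dead $C$, the premise is false. Let $C$ be live and satisfy the premise. Set $x:=\min(Q_C(S)\cap Y_C)$ and $x^\star:=\min Q_C(S)$. Since $Z\subseteq Y_C$, the induction hypothesis implies:

$$Q_{C[e]}(S)\cap Y_{C[e]}\neq\varnothing\ \Longrightarrow\ \text{no point of }Q_{C[e]}(S)\text{ precedes }x.\tag{5}$$

Suppose for contradiction that $x^\star\prec x$. The points $x_k:=x+(x^\star-x)/k$, for $k\geq1$, belong to $Q_C(S)$ and precede $x$. There are two cases.

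*Case 1: infinitely many $x_k$ lie outside $Q_C(M_C)$.* Then some $e\in M_C$ has $g_e(x_k)>0$ for infinitely many $k$. It follows that $e\notin S$, that $g_e(x)\ge0$, and that $C[e]=(C^+,C^-\cup\{e\})$. Thus, $Q_{C[e]}(S)$ contains both $x\in Y_{C[e]}$ and some $x_k\prec x$. This contradicts (5).

*Case 2: $x_k\in Q_C(M_C)$ for all large $k$.* Then $o_C$ exists and $o_C\preceq x_k\prec x$. Since $o_C\in Y_C$, the definition of $x$ gives $o_C\notin Q_C(S)$.

Let $y_k$ be the last point of $Q_C(S)$ on the segment from $x_k$ to $o_C$. By (3), $y_k\preceq x_k\prec x$. The segment lies in $D_C\cap Q$, so some $e\in S$ satisfies $g_e(y_k)=0<g_e(o_C)$. Pass to a subsequence on which $e$ is fixed and $y_k$ converges to a point $y\in[x,o_C]$.

Since $g_e(o_C)>0$, we have $e\notin M_C$. Hence $C[e]=(C^+\cup\{e\},C^-)$, and $Q_{C[e]}(S)$ contains the points $y_k$ and their limit $y$. Finally, $g_e(x)\le0$ and $g_e(y)=0$, so $y\in Y_{C[e]}$. This again contradicts (5).

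Therefore, $x=x^\star$. If $x\in Q_{C[e]}(S)$ for some child, then $x$ is the minimum of that set and belongs to $Y_{C[e]}$. In this case, $x\in Z$ by induction. Otherwise, $g_e(x)<0$ for every $e\in S\triangle M_C$. The sets $Q_C(S)$ and $Q_C(M_C)$ then coincide near $x$, and (3) gives $x=o_C\in Z$. This proves (4).

*Step 3: conclusion.* Suppose that $S$ passes an anchor and a dead test with pattern $C_\star$, but no alarm. Use $C_\star$ as the target. The anchor point establishes the premise of (4) at the root. Hence, $x^\star:=\min Q_{\mathrm{root}}(S)$ lies in $Z\subseteq Y_{C_\star}$.

The set $Q_{C_\star}(S)$ is a nonempty subset of $Q_{\mathrm{root}}(S)$ on which $\psi$ vanishes. Thus $\psi(x^\star)=0$, that is, $x^\star\in D_{C_\star}$. Since $S$ satisfies $C_\star$, it passes the alarm $(C_\star,x^\star)$, a contradiction. $\square$

## C. Proofs Omitted From Section 5

*Proof of Lemma 5.1.* Choose $\tilde r\in\mathcal P^\circ$ within $1/T$ of $r$ and on no indifference hyperplane. Call $p\in\mathcal P^\circ$ *regular* if it satisfies (i). Two distinct hyperplanes are disjoint or meet in codimension two. Hence, the irregular contracts lie in finitely many hyperplanes, and the regular ones are dense in $\mathcal P$.

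Group the regular contracts by the ranking that they induce on $A$ and by the vector $(\lfloor Tu^A(p,a)\rfloor)_{a\in A}$. Let $\Pi$ contain one contract per group, so that $|\Pi|\le K!\,(2T+1)^K\le(3KT)^K$. With $w_a:=u^A(r,a)$, we have $u^P(p,a)=w_a-u^A(p,a)$. Thus, $u^P(\cdot|S)$ varies by at most $1/T$ within a group.

Given $p\in\mathcal P$, let $p_s:=(1-s)p+sr$, so that $u^A(p_s,a)=(1-s)u^A(p,a)+sw_a$. For small $s>0$, the agent's preferences at $p_s$ respect every strict lexicographic comparison between the pairs $(u^A(p,a),w_a)$. The same holds at any regular $y$ close enough to $p_s$. Hence, for every $S$, the actions $a(y|S)$ and $a(p|S)$ have the same pair, and $u^P(y|S)\ge u^P(p|S)-\|y-p\|_\infty$. Choose $y$ within $1/T$ of $p$, and let $p'$ be the representative of its group. $\square$

*Proof of Lemma 5.2.* By Equation (2),

$$\widehat v(p,S)-v(p,S)=\sum_{\{a,b\}}\lambda_{a,b}(p)\,\mathrm{err}^{a,b}_{p_{a,b}}(S).$$

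This is at most the total weight of the dead tests in these error terms that $S$ passes.

Similarly, $v(p',S)-\widehat v(p',S)$ is a sum of terms $\lambda_{a,b}(p')\,(\widehat\chi-\chi)(S)$, at most one per tree. If $S$ passes no anchor of the tree, then $\widehat\chi(S)=0$ and the term is nonpositive. If $S$ passes no dead test of the tree, the term is zero. Otherwise, $S$ passes an alarm of the tree by Lemma 4.4. The term is then at most $N\|F_a-F_b\|_1$, which is $N$ times the weight of that alarm. Adding the two bounds proves the lemma. $\square$

*Proof of Lemma 5.3.* There are at most $N^2/2$ trees. By Lemma 4.2, each weighted test needs at most $2^{\ell+2}\le2N$ terms. Since $\lambda_{a,b}(p')\le\|F_a-F_b\|_1$, each surrogate is a sum of at most $1+N^4$ terms. All surrogates use the same contracts, namely $\tilde r$ and at most $N^4$ contracts for the anchors. The functions $W_C(p,\cdot)$ together need at most $N^3(N^5+N)$ terms. The total is at most $N^9$. $\square$

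## D. Proofs Omitted From Section 7

The three constructions share a base population that forces the principal to choose among $q^n$ equally good contracts. A small hidden population makes one of these contracts better than the others.

### D.1. The Base Population

Fix integers $n,q\ge2$. The outcomes are a success $\mathsf s$ with reward $1$, a failure $\mathsf f$, and signals $(i,j)\in[n]\times[q]$. Failure and signals have reward $0$. Let $\mathbf e_\omega$ denote the unit vectors, and define

$$\kappa:=\frac1{4qn},\qquad\sigma:=\frac1{16n},\qquad\rho:=\frac1{100qn^3},\qquad h_{i,j}:=\kappa\Big(\mathbf e_{(i,j)}-\frac1q\sum_{j'}\mathbf e_{(i,j')}\Big).$$

Action $o$ has cost zero. It gives probability $1/2$ to $\mathsf s$, $1/4$ to $\mathsf f$, and $\kappa$ to each signal. Action $x_{i,j}$ has cost $\rho$ and distribution $F_o+h_{i,j}+\sigma(\mathbf e_{\mathsf s}-\mathbf e_{\mathsf f})$. The base population $\nu$ is uniform over the $n$ technologies $\{o,x_{i,1},\dots,x_{i,q}\}$. To obtain general position, we allow each positive cost, here and below, to be lowered by at most a small $\zeta\ge0$.

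For $\theta\in[q]^n$, let $p^\theta$ pay $\varpi:=\rho/(\kappa(1-1/q))\le1$ on each signal $(i,\theta_i)$, and nothing elsewhere. Then $\langle p^\theta,h_{i,j}\rangle$ equals $\rho$ if $j=\theta_i$, and $-\rho/(q-1)$ otherwise. Hence, technology $i$ responds with $x_{i,\theta_i}$. The following values do not depend on $\theta$:

$$U_o:=u^P(p^\theta,o)=\tfrac12-n\kappa\varpi,\qquad U:=u^P(p^\theta|\nu)=U_o+\sigma-\rho .$$

**Lemma D.1.** *Every $p\in\mathcal P$ satisfies $u^P(p|\nu)\le U-\min\{\rho,\ \kappa\min_\theta\|p-p^\theta\|_1\}+5n\zeta$.*

*Proof.* A response $o$ gives the principal $\frac12-\langle p,F_o\rangle$. A response $x_{i,j}$ is weakly preferred to $o$ by the agent, so it gives the principal at most $\frac12+\sigma-\rho+\zeta-\langle p,F_o\rangle$.

If some technology responds with $o$, then $\kappa\varpi\le2\rho$ gives

$$u^P(p|\nu)\le U+2n\rho-(\sigma-\rho)/n+\zeta\le U-\rho+\zeta .$$

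Otherwise, technology $i$ responds with some $x_{i,\theta_i}$, and $u^P(p|\nu)\le U+\zeta-\langle p-p^\theta,F_o\rangle$. Comparing $x_{i,\theta_i}$ with $o$ gives $\kappa(1-1/q)p_{(i,\theta_i)}+\sigma p_{\mathsf s}\ge\rho-\zeta$. It follows that

$$\kappa\,(p_{(i,\theta_i)}-\varpi)\ge\kappa\,|p_{(i,\theta_i)}-\varpi|-4(\sigma p_{\mathsf s}+\zeta).$$

Since $4n\sigma=1/4$, summing over the outcomes yields $\langle p-p^\theta,F_o\rangle\ge\kappa\|p-p^\theta\|_1-4n\zeta$. $\square$

### D.2. Hiding a Better Contract

Given $\delta\in(0,\rho]$, let $\tau:=\delta/(20n)$. The sets $\mathcal N_\theta:=\{p\in\mathcal P:\|p-p^\theta\|_1\le\tau\}$ are pairwise disjoint. Let $\mathcal X$ be the rest of $\mathcal P$. Populations $\mu_0$ and $(\mu_\theta)_{\theta\in[q]^n}$ form a *hidden family with gap $\delta$* if, for some number $U'$ and all $\theta$:

- (H1) $u^P(p|\mu_0)\le U'+\tau$ for all $p\in\mathcal N_\theta$;
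- (H2) $u^P(p^\theta|\mu_\theta)\ge U'+\delta$;
- (H3) $\mathcal I_\theta:=\{p:F(p|\mu_\theta)\ne F(p|\mu_0)\}$ is contained in $\mathcal N_\theta\cup\mathcal X$.

Let $\beta_0:=\kappa\tau/10$. For $\beta\le\beta_0$, we take $\zeta\le\beta\tau$ and consider the mixtures $\bar\mu_0:=(1-\beta)\nu+\beta\mu_0$ and $\bar\mu_\theta:=(1-\beta)\nu+\beta\mu_\theta$.

**Lemma D.2.** *Consider a hidden family with gap $\delta$ and any algorithm. Let $G:=\beta_0\delta/8=\delta^2/(6400qn^2)$.*

*(a) Suppose that the sets $\mathcal I_\theta$ are pairwise disjoint, and let $\beta=\beta_0\min\{1,\sqrt{q^n/T}\}$. Then $R_T/T\ge G\min\{1,\sqrt{q^n/T}\}$ under some $\bar\mu_\theta$. The same bound holds for the expected suboptimality of an output contract.*

*(b) Suppose that $T\le q^{3n}$, and let $\beta=\beta_0T^{-1/3}$. Then $R_T\ge G\,T^{2/3}$ under $\bar\mu_0$ or some $\bar\mu_\theta$.*

*Proof.* We have $5n\zeta\le\beta\delta/4$. By Lemma D.1, under any of the mixtures, a contract in $\mathcal X$ is suboptimal by at least

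$$(1-\beta)(\kappa\tau-5n\zeta)-2\beta\ge\kappa\tau-4\beta\ge\beta_0 .$$

By Lemma D.1 and (H1)–(H3), under $\bar\mu_\theta$, a contract in $\mathcal N_{\theta'}$ with $\theta'\ne\theta$ is suboptimal by at least $\beta(\delta-\tau)-5n\zeta\ge\beta\delta/2$. Thus, under $\bar\mu_\theta$, every contract outside $\mathcal N_\theta$ loses at least $\beta\delta/2$.

Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of the interaction under $\bar\mu_0$ and $\bar\mu_\theta$. Let $T(\mathcal Y)$ count the rounds with $p^t\in\mathcal Y$. Because of $\nu$, every outcome always has probability at least $\kappa/4$. The two outcome distributions agree outside $\mathcal I_\theta$, and their squared Euclidean distance is at most $2\beta^2$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{8\beta^2}{\kappa}\,\mathbb E_0T(\mathcal I_\theta).$$

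Let $\phi_\theta:=T(\mathcal N_\theta)/T$, and suppose that some $\theta$ satisfies

$$\mathbb E_0\phi_\theta\le\tfrac12\qquad\text{and}\qquad\beta^2\,\mathbb E_0T(\mathcal I_\theta)\le2\beta_0^2.\tag{6}$$

Then the divergence is at most $1/8$, and Pinsker's inequality gives $\mathbb E_\theta\phi_\theta\le3/4$. Hence, $R_T\ge\beta\delta T/8$ under $\bar\mu_\theta$, which is the required bound in both parts.

For (a), disjointness gives a $\theta$ with $\mathbb E_0[\phi_\theta+T(\mathcal I_\theta)/T]\le2q^{-n}$, which implies (6). For an output contract, use the same argument with $\phi_\theta$ the indicator that the output lies in $\mathcal N_\theta$.

For (b), if $\mathbb E_0T(\mathcal X)\ge T^{2/3}$, then the regret under $\bar\mu_0$ is at least $\beta_0T^{2/3}$. Otherwise, choose $\theta$ with $\mathbb E_0\phi_\theta\le q^{-n}$. By (H3), $\mathbb E_0T(\mathcal I_\theta)\le T^{2/3}+Tq^{-n}\le2T^{2/3}$, which implies (6). $\square$

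Below, the *advantage* of an action $a$ is $u^A(p,a)-u^A(p,o)$. On $\mathcal N_\theta$, it is within $2\tau$ of its value at $p^\theta$ with unperturbed costs. In Sections D.3 and D.4, the distributions are distinct and only $o$ has cost zero. A generic perturbation of the positive costs therefore ensures Assumption 2.1.

### D.3. Proof of Theorem 7.1

Add actions $y_{i,j}$ with distribution $F_o+h_{i,j}$ and cost $3\rho/4$. For each $i$ and each pair $j<j'$, add an action $z_{i,j,j'}$ with distribution $F_o+(h_{i,j}+h_{i,j'})/2$ and cost $5\rho/8$. Then $K=1+2qn+n\binom q2\le q^3$.

Each hidden technology contains $o$, all the $z$-actions, and some $y$-actions. Under $\mu_0$, the $y$-actions are included independently with probability $1/2$. Under $\mu_\theta$, draw $\xi$ uniformly from the even-weight vectors of $\{0,1\}^n$, and independently draw $\xi'$ uniformly from $\{0,1\}^n$. Include $y_{i,\theta_i}$ if $\xi_i=1$, and include all the other $y_{i,j}$ if $\xi'_i=1$. Thus, $\bar\mu_\theta$ has $2^{2n-1}+n\le4^n$ technologies.

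Call $y_{i,j}$ *relevant* at $p$ if the agent weakly prefers it to every $z$-action with first index $i$. Irrelevant actions are never chosen. The agent's utility for $z_{i,j,j'}$ strictly exceeds the average of those for $y_{i,j}$ and $y_{i,j'}$. Hence, at most one action is relevant for each $i$.

Any $n-1$ coordinates of $\xi$ are independent fair bits. Under $\mu_\theta$, the relevant actions are therefore included independently with probability $1/2$, unless they are exactly $y_{1,\theta_1},\dots,y_{n,\theta_n}$. So $\mathcal I_\theta$ contains only contracts with this relevant set, and the sets $\mathcal I_\theta$ are disjoint.

At $p^\theta$, before perturbation, each $y_{i,\theta_i}$ has advantage $\rho/4$. All other $y$-actions and all $z$-actions have advantage at most $-\rho/8$. These signs persist on $\mathcal N_\theta$, which proves (H3). On $\mathcal N_\theta$, a hidden agent chooses some $y_{i,\theta_i}$ if one is available, and $o$ otherwise. The latter happens with probability $2^{-n}$ under $\mu_0$ and $2^{1-n}$ under $\mu_\theta$.

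Since $u^P(p^\theta,y_{i,\theta_i})=U_o-\rho$, conditions (H1) and (H2) hold with $U'=U_o-(1-2^{-n})\rho$ and $\delta=2^{-n}\rho$. Lemma D.2(a) applies with $G\ge c\,4^{-n}q^{-11}$. $\square$

### D.4. Proof of Theorem 7.2

Let $q=2$. Add actions $y_{i,j}$ with distribution $F_o+h_{i,j}$ and cost $\rho i/(n+2)$. Add an action $b$ with distribution $F_o+\frac\kappa2(\mathbf e_{(1,1)}+\mathbf e_{(1,2)})-\kappa\mathbf e_{\mathsf f}$ and cost $\rho(n+1)/(n+2)$. Then $K=4n+2$.

For $\theta'\in[2]^n$, contract $p^{\theta'}$ pays $b$ and each $y_{i,\theta'_i}$ exactly $\rho$ more than $o$ in expectation. Since $4\tau<\rho/(n+2)$, the agent's ranking of $o$, $b$, and the $y$-actions throughout $\mathcal N_{\theta'}$ is

$$y_{1,\theta'_1},\ \dots,\ y_{n,\theta'_n},\ b,\ o,\ \text{the remaining }y\text{-actions}.$$

For $k=0,\dots,n$, define

$$S_k^\theta:=\{o,b,y_{k,\theta_k}\}\cup\{y_{i,3-\theta_i}:i>k\},$$

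omitting $y_{k,\theta_k}$ when $k=0$.

Consider a contract in $\mathcal N_{\theta'}$. Let $k_1<\dots<k_s$ be the indices at which $\theta'$ and $\theta$ differ, and let $k_0:=0$. If $\theta'_k=\theta_k$, then $S_k^\theta$ chooses $y_{k,\theta'_k}$. For $j<s$, technology $S^\theta_{k_j}$ chooses $y_{k,\theta'_k}$ with $k=k_{j+1}$. Finally, $S^\theta_{k_s}$ chooses $b$. Thus, each of $y_{1,\theta'_1},\dots,y_{n,\theta'_n},b$ is chosen by exactly one technology, *whatever $\theta$ is*.

Let $\mu_0$ be uniform over these $n+1$ technologies for one fixed $\theta$. Let $\mu_\theta$ be uniform over $S_0^\theta\setminus\{b\},S_1^\theta,\dots,S_n^\theta$. On $\mathcal N_{\theta'}$, deleting $b$ matters only if $s=0$, that is, if $\theta'=\theta$. In that case, one response changes from $b$ to $o$.

Hence, (H1)–(H3) hold with $U'=U_o-\rho$ and $\delta=\rho/(n+1)$. Each mixture has at most $2n+1$ technologies, and Lemma D.2(b) applies with $G\ge c\,n^{-10}$. $\square$

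### D.5. Proof of Theorem 7.3

Let $q=2$ and $\zeta=0$, and note that $h_{i,1}=-h_{i,2}$. Add zero-cost actions $y_{i,j}$ with distribution $F_o+h_{i,j}$, and an action $b$ with distribution $F_o$ and cost $\rho/2$. Call $\{b\}$ and the sets $\{y_{i,1},y_{i,2}\}$ *blocks*. For every two actions from different blocks, add their *midpoint*, which has their average distribution and cost. Then $K=\mathcal O(n^2)$.

Let residual ties favor the lexicographically larger distribution. Fix $p$, and let $\Phi(S)$ be the lexicographic maximum of $(u^A(p,a),u^P(p,a),F_a)$ over $a\in S$. This is the vector of the best response.

Let $Z_\theta:=\{b\}\cup\{y_{i,3-\theta_i}:i\in[n]\}$. For disjoint nonempty $S_1,S_2,S_3\subseteq Z_\theta$, let $S_{\mathrm{mid}}$ consist of the midpoints of actions from two different parts. Then

$$\Phi(S_1\cup S_2\cup S_3)+2\,\Phi(S_{\mathrm{mid}})=\Phi(S_1\cup S_2)+\Phi(S_1\cup S_3)+\Phi(S_2\cup S_3).\tag{7}$$

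Indeed, the lexicographic order is compatible with addition. If $\Phi(S_1)\ge\Phi(S_2)\ge\Phi(S_3)$, both sides equal $2\Phi(S_1)+\Phi(S_2)$.

Split $Z_\theta$ into three nearly equal parts according to block indices, and apply Equation (7). Repeat on the three sets on the right-hand side, until only pairs remain. We obtain a multiset $\mathcal B_\theta$ of pairs and a multiset $\mathcal M_\theta$ of midpoint sets such that $|\mathcal M_\theta|+1=|\mathcal B_\theta|$ and, for every $p$,

$$\Phi(Z_\theta)+\sum_{S\in\mathcal M_\theta}\Phi(S)=\sum_{S\in\mathcal B_\theta}\Phi(S).\tag{8}$$

A set of size $k\ge3$ is replaced by three sets whose sizes $k'$ satisfy $k'-2\le\frac23(k-2)$. By induction, it produces at most $3(k-2)^3$ pairs. Thus, $|\mathcal B_\theta|\le3n^3$.

For each pair in $\mathcal B_\theta$, put all the other pairs joining the same two blocks into a multiset $\mathcal B'_\theta$. The multiset union of $\mathcal B_\theta$ and $\mathcal B'_\theta$ does not depend on $\theta$, and it has size $M\le12n^3$. Let $\mu_0$ be uniform over it. Let $\mu_\theta$ be uniform over the $M$ sets given by $Z_\theta\setminus\{b\}$, $\mathcal M_\theta$, and $\mathcal B'_\theta$. All these sets contain a zero-cost action. By Equation (8),

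$$F(p|\mu_\theta)-F(p|\mu_0)=\frac1M\Big(F\big(p\,|\,Z_\theta\setminus\{b\}\big)-F(p|Z_\theta)\Big).$$

This difference vanishes unless $Z_\theta$ responds with $b$, which requires $\langle p,h_{i,\theta_i}\rangle\ge\rho/2$ for all $i$. The regions defined by these inequalities are pairwise disjoint, and the one for $\theta$ contains $\mathcal N_\theta$. Hence, the sets $\mathcal I_\theta$ are disjoint and (H3) holds.

By symmetry, $U':=u^P(p^\theta|\mu_0)$ does not depend on $\theta$. At $p^\theta$, the advantages of $y_{i,\theta_i}$, $b$, and $y_{i,3-\theta_i}$ are $\rho$, $-\rho/2$, and $-\rho$. The corresponding utilities of the principal are $U_o-\rho$, $U_o$, and $U_o+\rho$. The order of these three classes persists on $\mathcal N_\theta$, which gives (H1). Deleting $b$ from $Z_\theta$ gains $\rho$ at $p^\theta$, which gives (H2) with $\delta=\rho/M$.

Each $\bar\mu_\theta$ has at most $12n^3+n$ technologies, and Lemma D.2(a) applies with $G\ge c\,n^{-14}$. $\square$
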